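# Sharp Limits of Classification after Supervised Manifold Learning on Flat Functional Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised manifold learning uses the training labels twice, once to compute coordinates and once to train a classifier on them. We determine the worst-case cost of this reuse for functional data on a manifold isometric to a $d$-dimensional cube. We assume a density bounded above and below, a $\beta$-Hölder regression function with $\beta\ge1$, and a margin exponent $\gamma\le\min(1,d/\beta)$. Suppose the learned coordinate map is within $\epsilon\le1/2$ of the isometric one in the $C^s$ norm, where either $s=0$, or $s>1$ and $s\ge\beta$. For classifiers that see only the embedded data, the minimax excess risk under the least favorable such map has order
$$\big\{n^{-\beta/(2\beta+d)}+(\epsilon n^{-s/d})^{\beta/(\beta+1)}\big\}^{1+\gamma}.$$
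In this range of $s$, a fixed bound $\epsilon>0$ guarantees the classical rate exactly when $s\ge d(\beta+1)/(2\beta+d)$. We also find the exact worst-case rate of the $k$-NN classifier of Tan and Zang with a vanishing label penalty $\xi$. Here we take $\beta=1$, exact geodesic distances, classical scaling into $\mathbb R^d$, a stable interpolator, and $\lfloor n^{2/(d+2)}\rfloor\le k=o(n)$. Some such $k$ attains the classical rate if and only if $\xi=O(n^{-2/(d+2)})$.

## 1 Introduction

Functional data often vary along a few nonlinear directions, and manifold models exploit this for representation and regression (Chen and Müller, 2012; Lin and Yao, 2021). For classification, Tan and Zang (2025) introduced functional supervised manifold learning (FSML). It increases the geodesic distances between curves with different labels, applies multidimensional scaling (MDS), and interpolates the outcomes to obtain a coordinate map. A multivariate classifier is then trained on the embedded sample.

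Their theory has two steps. They first bound the error of the coordinate map. They then show that the $k$-NN classifier is asymptotically optimal once the sample size exceeds an unspecified threshold related to that error. If the threshold is small enough, the excess risk has order $n^{-(1+\gamma)/(d+2)}$, the classical rate for a Lipschitz regression function (Audibert and Tsybakov, 2007; Gadat et al., 2016). This leaves open how accurate, or how smooth, a label-dependent coordinate map must be for the classical rate to survive.

In this article, we give matching lower and upper bounds for this question on manifolds isometric to a cube, under the density, smoothness and margin conditions of Section 2.1. There are three conclusions.

1. *Smoothness.* Let the regression function have smoothness $\beta\ge1$, and let the coordinate map be within a small fixed $C^s$ distance of the isometric one, with $s>1$ and $s\ge\beta$. A map learned without labels preserves the classical rate. A map learned with labels is guaranteed to do so if and only if
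$$s\ \ge\ s_*:=\frac{d(\beta+1)}{2\beta+d}.$$
Below $s_*$, some procedure makes every classifier trained on the embedded sample lose a power of $n$.

2. *Accuracy.* Suppose only a uniform error bound $\epsilon$ is known, and $\beta=1$. The classical rate is guaranteed if and only if $\epsilon=O(n^{-2/(d+2)})$. This is the square of the usual neighborhood radius.

3. *The FSML penalty.* The loss occurs for FSML itself, even with exact geodesic distances. In the setting of Section 3.2, its coordinate error is $O(\xi)$, which improves the term $\xi^{1/2}$ of Tan and Zang. Yet for $\beta=1$ and a stable interpolator, its best worst-case excess risk over $\lfloor n^{2/(d+2)}\rfloor\le k=o(n)$ has order $(n^{-1/(d+2)}+\xi^{1/2})^{1+\gamma}$.

The main tool is a coupling of two labeled samples. We construct a single smooth diffeomorphism, close to the identity, that turns a sample from one distribution into an almost exact sample from another distribution with a different Bayes classifier.

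Vural and Guillemot (2018) proved generalization bounds for supervised embeddings that separate the classes and admit a regular interpolator. Rimanic et al. (2020) studied nearest neighbors after a pretrained feature transformation. We allow overlapping classes and a transformation learned from the same labels. Our case $s=0$ is a form of the correctly labeled perturbation model of Tao et al. (2021). The closest minimax result we know is due to Chao and Dobriban (2023). For pointwise density estimation under Wasserstein-$p$ contamination, they obtain the term $\epsilon^{\beta/(\beta+1+d/p)}$ using transport flows. Our exponent for $s=0$ is its formal limit as $p\to\infty$. Contamination may move each observation separately. The new difficulty for $s>1$ is that one smooth map must move all observations, including very close ones with opposite labels.

Section 2 gives the model and the example behind the lower bound. Section 3 defines the classifiers, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

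## 2 Supervised Coordinate Maps

### 2.1 Model and a Synthetic Example

Let $\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d. copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X$ lies on a fixed manifold $\mathcal M\subset L^2(\mathcal T)$. We assume there is a bijection $\mu:\mathcal M\to\mathcal U=[0,1]^d$ with $|\mu(x)-\mu(x')|=d_{\mathcal M}(x,x')$, the geodesic distance. Write
$$Z=\mu(X),\qquad \eta(z)=P(Y=1\mid Z=z),\qquad H^*=\mathbf 1\{\eta>1/2\}.$$

For $s>0$ and $m=\lceil s\rceil$, let $\|u\|_{C^s}$ be the maximum of the supremum norms of $u,Du,\dots,D^{m-1}u$ and the $(s-m+1)$-Hölder constant of $D^{m-1}u$. Derivatives are measured in operator norm. We put $\|u\|_{C^0}=\sup|u|$ for measurable $u$, without requiring continuity.

Fix $\beta\ge1$ and $0\le\gamma\le\min(1,d/\beta)$. Fix also a constant $A$, sufficiently large in terms of $d$ and $\beta$. Let $\mathcal P$ contain the distributions for which

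- (P1) $Z$ has a density $f$ with $1/A\le f\le A$ on $\mathcal U$;
- (P2) $\|\eta\|_{C^\beta(\mathcal U)}\le A$;
- (P3) $P\{0<|\eta(Z)-1/2|\le t\}\le At^\gamma$ for all $t>0$.

For $0\le\epsilon\le1/2$, an *$(s,\epsilon)$-procedure* is a measurable, possibly randomized, rule that turns the labeled training sample into a map
$$\hat\mu=\Phi\circ\mu,\qquad \Phi:\mathbb R^d\to\mathbb R^d,\qquad \|\Phi-\mathrm{id}\|_{C^s}\le\epsilon .$$
For $s=0$, this is an accuracy guarantee. For $s>1$, the map $\Phi$ is a diffeomorphism, so $\hat\mu$ is itself a coordinate map of $\mathcal M$. It preserves all geodesic distances within a factor $1\pm\epsilon$.

A classifier $H$ receives the embedded sample $\mathcal S=\{(\Phi(Z_i),Y_i)\}_{i=1}^n$ and the embedded test point. Its expected excess risk is
$$\mathcal E_P(H,\Phi)=\mathbb E\int_{\mathcal U}|2\eta(z)-1|\,\mathbf 1\{H(\mathcal S,\Phi(z))\ne H^*(z)\}f(z)\,dz .$$
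We study
$$\mathfrak R_n(s,\epsilon)=\sup_{(s,\epsilon)\text{-procedures}}\ \inf_H\ \sup_{P\in\mathcal P}\mathcal E_P(H,\Phi).$$
In this definition the classifier may be tailored to the procedure. Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\epsilon$. For a set, $|\cdot|$ denotes volume or cardinality.

**Example 1.** Choose $\varphi\in C_c^\infty((0,1)^d)$ such that $\psi=\partial_1\varphi$ satisfies $\min\psi<-2$ and has $-1$ as a regular value. By Sard's theorem, a suitable multiple of any nonzero $\varphi$ will do. For $a>0$ with $a(1+\|\psi\|_\infty)\le1/4$, put
$$r=a^{1/\beta}/4,\qquad q=a^{\gamma/d}.$$
Then $q\ge4r$. Place $M=\lfloor q/(2r)\rfloor^d$ disjoint cubes $z^{(j)}+(0,r)^d$ in $[q/4,3q/4]^d$. For $\omega\in\{0,1\}^M$, let $P_\omega$ have uniform $Z$ and regression function
$$\eta_\omega(z)=\frac12+a+\frac1{4d}\sum_{l=1}^d(z_l-q)_+^\beta+a\sum_{j=1}^M\omega_j\psi\Big(\frac{z-z^{(j)}}r\Big).$$
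Appendix B checks that $P_\omega\in\mathcal P$. We use the subscripts $0$ and $1$ for the constant vectors $\omega$, and put $g=\eta_1-\eta_0$. Thus $\eta_0\ge1/2+a$ everywhere, whereas $\eta_1\le1/2-a$ on the set $D=\{g\le-2a\}$. This set has volume $|D|\ge ca^\gamma$.

### 2.2 Main Idea

We will make a sample from $P_0$ look like a sample from $P_1$. The function $g$ is the divergence of a vector field of size $ar$. Moving the two classes in opposite directions by distances of order $ar$ therefore changes $\eta_0$ into $\eta_1$.

Typical neighboring observations are $n^{-1/d}$ apart. An $(s,\epsilon)$-procedure can move them relative to each other by about $\epsilon n^{-s/d}$. Equating this with $ar\asymp a^{1+1/\beta}$ suggests the rate in the abstract.

This heuristic ignores unusually close observations. They cannot be moved independently, and if they are left unchanged they may reveal the true distribution. We handle them by moving one class at a time, along a flow that fixes every observation of the other class. The flow is routed through gaps in the sample, so that it is very slow near the points that must stay fixed. A divergence-free correction then makes it vanish at those points.

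## 3 Estimation

### 3.1 Local Polynomial Classification

Let $K:\mathbb R^d\to[0,1]$ be smooth and radial, supported in the unit ball, and equal to one on the ball of radius $1/2$. Let $\Pi(v)$ list the monomials of degree at most $\lceil\beta\rceil-1$, starting with $1$. Set
$$r=n^{-1/(2\beta+d)}+(\epsilon n^{-s/d})^{1/(\beta+1)},\qquad \hat v_i=\frac{\Phi(Z_i)-\Phi(z)}r ,$$
and define
$$\hat\eta(z)=e_1^\top\Gamma^{-1}\sum_{i}K(\hat v_i)\Pi(\hat v_i)Y_i,\qquad \Gamma=\sum_iK(\hat v_i)\Pi(\hat v_i)\Pi(\hat v_i)^\top. \tag{3.1}$$
We put $\hat\eta=0$ if $\Gamma$ is singular. The classifier $\mathbf 1\{\hat\eta>1/2\}$ uses only embedded data and is invariant under rigid motions of them.

### 3.2 The FSML Classifier

For $\xi>0$, the proximity of Tan and Zang is
$$\mathbb D_\xi(i,j)=d_{\mathcal M}(X_i,X_j)+\frac{\xi\,\mathbf 1\{Y_i\ne Y_j\}}{d_{\mathcal M}(X_i,X_j)+\sqrt\xi}.$$
To isolate the effect of the penalty, we take the geodesic distances to be known exactly. Let $\hat Z_1,\dots,\hat Z_n\in\mathbb R^d$ be the outcomes of classical MDS applied to $\mathbb D_\xi$, and let $\hat\mu$ be an out-of-sample interpolator computed from the training data.

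The classifier $\hat H_{k,\xi}$ assigns to $x$ the majority label among the $k$ outcomes nearest to $\hat\mu(x)$. Ties may be broken arbitrarily. We write $\mathcal E_P(\hat H_{k,\xi})$ for its expected excess risk.

## 4 Theoretical Properties

We begin with the coupling.

**Proposition 1.** *Fix $d\ge2$, $s>1$ and $\nu>s/d^2$. In Example 1, suppose that $r\ge n^{\nu-1/d}$ and $ar\le n^{-1/d}$. For large $n$, there is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^d$, depending measurably on the labeled sample, with*
$$\Phi(\mathcal U)=\mathcal U,\qquad \|\Phi-\mathrm{id}\|_{C^s}\le Car\,n^{s/d}.$$
*If the sample has law $P_0^{\otimes n}$, the total variation distance between the law of $\{(\Phi(Z_i),Y_i)\}_{i=1}^n$ and $P_1^{\otimes n}$ tends to zero, uniformly in $a$.*

The map changes no label, and the unlabeled embedded sample remains asymptotically indistinguishable from a uniform one. Proposition 1 leads to our main result.

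**Theorem 1.** *Let $d\ge1$, $\beta\ge1$ and $0\le\gamma\le\min(1,d/\beta)$. Suppose that either $s=0$, or $s>1$ and $s\ge\beta$. Then, for large $n$ and uniformly in $0\le\epsilon\le1/2$,*
$$\mathfrak R_n(s,\epsilon)\asymp\big\{n^{-\beta/(2\beta+d)}+(\epsilon n^{-s/d})^{\beta/(\beta+1)}\big\}^{1+\gamma}.$$
*The classifier of Section 3.1 attains the upper bound for all $(s,\epsilon)$-procedures.*

The classical rate is therefore guaranteed if and only if $\epsilon=O(n^{(s-s_*)/d})$. For fixed $\epsilon>0$, this means $s\ge s_*$. Since $s_*<\beta+1$, one derivative beyond the smoothness of $\eta$ always suffices. Equal smoothness, $s=\beta>1$, suffices if and only if $d\le2\beta^2$. For example, if $s=\beta=2$ and $d\ge9$, the rate is $n^{-4(1+\gamma)/(3d)}$ instead of $n^{-2(1+\gamma)/(d+4)}$.

For $s=0$ and $\beta=1$, the rate is $(n^{-1/(d+2)}+\sqrt\epsilon)^{1+\gamma}$. No argument that uses only a uniform bound on the coordinate error can give a better rate over $\mathcal P$, whichever classifier follows the embedding.

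**Remark 1.** For $s>1$ and $s\ge\beta$, the second term is caused entirely by reusing the labels. If $\Phi$ is conditionally independent of the labels given $Z_1,\dots,Z_n$, then (3.1) with $r=n^{-1/(2\beta+d)}$ attains the classical rate; see Appendix C. Learning $\Phi$ on one half of the sample and the classifier on the other half therefore removes the loss.

The least favorable procedure in Theorem 1 is built for the proof. We next show that FSML produces a similar displacement of the classes.

**Proposition 2.** *In the setting of Section 3.2, let $\xi=\xi_n\to0$ and $b=\mathrm{Var}(Z)^{-1}\mathrm{Cov}(Z,Y)$. With probability at least $1-C/n$, there is a rigid motion of the outcomes after which $\hat Z_i=\Psi_{Y_i}(Z_i)$ for all $i$, where*
$$\Psi_y(v)=v+T(v)+2\xi yb+R_y(v),\qquad v\in\mathbb R^d .$$
*Here $T$ is affine with coefficients $O(\xi)$, $\|R_y\|_\infty=o(\xi)$, and $R_y$ has Lipschitz constant $O(\sqrt\xi)$. These bounds are deterministic and uniform over $\mathcal P$. In particular, $\max_i|\hat Z_i-Z_i|\le C\xi$.*

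For exact distances and classical MDS, this replaces the terms $\xi^{1/2}+\epsilon_{\rm MDS}$ in Proposition 1 of Tan and Zang by $\xi$. It also does not need their identifiability assumption. To first order, and up to a common affine map, the penalty translates one class along the linear discriminant direction.

We need the interpolator not to amplify this error.

*Assumption 1.* There is a constant $C_0$ such that, for every $P\in\mathcal P$ and $x\in\mathcal M$, with probability at least $1-C_0/n$,
$$|\hat\mu(x)-\mu(x)|\le C_0\big(\max_i|\hat Z_i-Z_i|+n^{-2/(d+2)}\big).$$
Both $\hat\mu$ and the $\hat Z_i$ are taken after the rigid motion of Proposition 2.

The inequality holds for a linear smoother $\sum_iw_i\hat Z_i$ whenever
$$\sum_iw_i=1,\qquad \sum_i|w_i|\le C_0,\qquad \Big|\sum_iw_iZ_i-\mu(x)\Big|\le C_0n^{-2/(d+2)}.$$
One example is local linear regression with kernel $K$ and bandwidth $n^{-1/(d+2)}$, when $\mathcal M$ lies in a $d$-dimensional linear subspace. The last quantity is then zero.

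**Theorem 2.** *Let $\beta=1$ and $0\le\gamma\le1$. In the setting of Section 3.2, suppose that Assumption 1 holds, $\xi\to0$, and $\lfloor n^{2/(d+2)}\rfloor\le k=o(n)$. Then, for large $n$,*
$$\sup_{P\in\mathcal P}\mathcal E_P(\hat H_{k,\xi})\asymp\Big[(k/n)^{1/d}+\min\big\{1,\ \xi(n/k)^{1/d}\big\}\Big]^{1+\gamma}.$$

The best choice in this range is $k\asymp n^{2/(d+2)}+n\xi^{d/2}$, which gives the rate $(n^{-1/(d+2)}+\sqrt\xi)^{1+\gamma}$. This is the rate of the least favorable procedure with accuracy $\xi$ in Theorem 1. So the square root of $\xi$ can be removed from the coordinate error but not from the classification error.

For instance, take $k=\lfloor n^{2/(d+2)}\rfloor$ and $\xi=n^{-1/(d+2)}$. The coordinates are then uniformly consistent, but the worst-case excess risk does not tend to zero.

## 5 Discussion

Preserving the geometry of the manifold does not by itself justify training a classifier on the labels that produced the embedding. In our model, Theorem 1 gives the accuracy or smoothness that is needed, and Theorem 2 gives the corresponding condition on the FSML penalty.

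The lower bounds are worst-case statements, and the least favorable distributions depend on $n$. They do not contradict consistency at a fixed distribution. The penalty term in Theorem 2 is attained by an oscillating density, so it may be smaller when the density is smooth.

We have not treated $\beta<1$, $0<s\le1$, or $0<s<\beta$. Theorem 2 does not cover estimated geodesic distances, penalties that do not vanish, or embeddings into more than $d$ dimensions.

## Appendix A: Proof of Proposition 1

Put $\ell=(\lambda/n)^{1/d}$, where $\lambda=\lambda(d)\in(0,1)$ is chosen below. Until the last step, we rescale space by $1/\ell$. Set
$$L=r/\ell,\qquad \delta=n^{-1/d^2}/\log n,\qquad m=\lceil s\rceil,\qquad G(x)=g(\ell x)/a.$$
Since $L\ge n^\nu$ and $\nu>s/d^2$, for large $n$ we have
$$\delta^{-s}\log n\le L. \tag{A.1}$$

The derivatives of $G$ of orders $0,\dots,m+1$ are bounded by $C$. Also $G=\partial_1F$, where $F$ is smooth, $|F|\le CL$, and $F$ is supported in $\ell^{-1}[q/4,3q/4]^d$. Note that $q/\ell\ge L\to\infty$.

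### A.1 Good Configurations

Give $V=\mathbb Z^d\cap\ell^{-1}[q/8,7q/8]^d$ its nearest-neighbor graph. Call a set of edges *linked* if it is connected under the relation of lying on a common unit square. A finite set $\Lambda\subset\mathbb R^d$ *blocks* an edge if one of its points is within sup-norm distance $3$ of an endpoint.

We call $\Lambda$ *good* if

- (G1) it blocks at most half of every linked set of at least $2\log n$ edges;
- (G2) no $d+1$ of its points have diameter at most $d\delta$.

Subsets of good sets are good.

**Lemma 1.** *For small enough $\lambda$, a set of $n$ independent uniform points in $\ell^{-1}\mathcal U$ is good with probability $1-o(1)$.*

*Proof.* The number of points in a region of volume $v$ is binomial with mean at most $\lambda v$. There is $C_1=C_1(d)$ such that each point blocks at most $C_1$ edges, and the blocking region of each edge has volume at most $C_1$.

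If more than half of $t$ given edges are blocked, a fixed region of volume at most $C_1t$ contains at least $t/(2C_1)$ points. By Chernoff's bound, this has probability at most $(2eC_1^2\lambda)^{t/(2C_1)}$.

The linking relation has bounded degree, so there are at most $d|V|C_2^t$ linked sets of size $t$, with $C_2=C_2(d)$. Choose $\lambda$ so that $C_2(2eC_1^2\lambda)^{1/(2C_1)}\le e^{-1}$. Since $|V|\le Cn$, summing over $t\ge2\log n$ shows that (G1) fails with probability $O(1/n)$.

By a union bound, (G2) fails with probability at most $Cn^{d+1}(\delta^d/n)^d=C(\log n)^{-d^2}$. ∎

### A.2 A Vector Field that Vanishes on a Good Set

**Lemma 2.** *For large $n$ and every good $\Lambda$, there is a smooth vector field $W$, compactly supported in $\ell^{-1}(0,q)^d$, such that*
$$\operatorname{div}W=G,\qquad W=0\ \text{on }\Lambda,\qquad \|W\|_{C^s}\le CL.$$

*Proof.* **Step 1: a flow on the lattice.** Choose a nonnegative $\phi\in C_c^\infty((-1,1)^d)$ whose translates $\phi_z=\phi(\cdot-z)$, $z\in\mathbb Z^d$, sum to one. Then $\int\phi=1$. Put $G_z=\int G\phi_z$. For $S\subset V$, put $G(S)=\sum_{z\in S}G_z$ and let $\partial S$ be the edge boundary of $S$ in $V$. We have $G(V)=0$.

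Every unit lattice cell meeting the support of $F$ has all its vertices in $V$. On such a cell, $\sum_{z\in S}\phi_z$ is constant unless the cell has an edge in $\partial S$. Integration by parts gives
$$|G(S)|\le CL|\partial S|. \tag{A.2}$$
The isoperimetric inequality for a grid (Bollobás and Leader, 1991) gives $\min(|S|,|V\setminus S|)\le C|\partial S|^{d/(d-1)}$. Since $|G_z|\le C$ and $G(V)=0$, we also have
$$|G(S)|\le C|\partial S|^2. \tag{A.3}$$

Give each blocked edge capacity $C_3\log n$ and every other edge capacity $C_3L$. We claim that, for large $C_3$,
$$|G(S)|\le\operatorname{cap}(\partial S)\qquad\text{for every }S\subset V. \tag{A.4}$$

It suffices to treat nonempty connected sets with nonempty connected complement. Indeed, we may first split $S$ into its components, whose boundaries partition $\partial S$. If $S$ is connected, each component $S'$ of $V\setminus S$ has connected complement. The sets $\partial S'$ partition $\partial S$, and $G(S)=-\sum_{S'}G(S')$.

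When $S$ and $V\setminus S$ are connected, $\partial S$ is linked, by the following parity argument (see Timár, 2007). Suppose $\partial S$ splits into nonempty parts $E_1$ and $E_2$, with no unit square meeting both. Every square contains an even number of edges of $\partial S$, and hence of $E_1$. Squares generate all cycles of the grid modulo two, so every cycle meets $E_1$ evenly. But we can join an edge of $E_1$ to an edge of $E_2$ by one path in $S$ and one in $V\setminus S$. The resulting cycle meets $E_1$ once, a contradiction.

If $|\partial S|\ge2\log n$, then (A.4) follows from (G1) and (A.2). Otherwise it follows from (A.3), because $L\ge\log n$.

By the max-flow min-cut theorem in the form of Gale (1957), the conditions $G(V)=0$ and (A.4) imply that there is an antisymmetric edge function $\theta$, bounded in absolute value by the capacities, with
$$\sum_{z'\sim z}\theta(z,z')=G_z\qquad(z\in V).$$

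**Step 2: a smooth field.** We use an elementary right inverse of the divergence. Fix $\kappa\in C_c^\infty(-2,2)$ with integral one. For $h\in C_c^\infty((-2,2)^d)$ with integral zero, define
$$h_j(x)=\kappa(x_1)\cdots\kappa(x_j)\int h(t_1,\dots,t_j,x_{j+1},\dots,x_d)\,dt_1\cdots dt_j .$$
Thus $h_0=h$ and $h_d=0$. Let the $j$th component of $\mathcal Ih$ be the integral of $h_{j-1}-h_j$ in the $j$th variable, from $-\infty$ to $x_j$. Then $\mathcal Ih$ is supported in the same cube and $\operatorname{div}\mathcal Ih=h$. Its derivatives up to order $m+1$ are bounded by a constant times those of $h$.

Write $\mathcal I_z$ for the translate of this operator to $z$, and set
$$W^0=\sum_{z\in V}\mathcal I_z\{(G-G_z)\phi_z\}+\sum_{\{z,z'\}}\theta(z,z')\,\mathcal I_z(\phi_z-\phi_{z'}),$$
where each edge appears once, with a fixed orientation. Then
$$\operatorname{div}W^0=\sum_z(G-G_z)\phi_z+\sum_zG_z\phi_z=G.$$

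The supports of the summands have bounded overlap, so the derivatives of $W^0$ of orders $0,\dots,m+1$ are at most $CL$. Within distance one of $\Lambda$, only blocked edges contribute to the second sum. There these derivatives are at most $C\log n$.

**Step 3: correction on $\Lambda$.** Join two points of $\Lambda$ when their distance is at most $\delta$. By (G2), every component $\mathcal C$ has at most $d$ points, and so lies in a hyperplane. Choose orthonormal coordinates $x=(x',x_d)$ with $0\in\mathcal C\subset\{x_d=0\}$. For $1\le i<d$, put
$$p_i(x)=x_dW^0_i(x',0)-\mathbf 1\{i=1\}\int_0^{x_1}W^0_d(t,x_2,\dots,x_{d-1},0)\,dt .$$

Let $\chi_0$ be smooth, equal to one near zero, and supported in $\{|x|<1/2\}$. Define
$$\chi(x)=1-\prod_{v\in\mathcal C}\Big\{1-\chi_0\Big(\frac{x-v}\delta\Big)\Big\},$$
$$W^{\mathcal C}_i=\partial_d(\chi p_i)\quad(i<d),\qquad W^{\mathcal C}_d=-\sum_{i<d}\partial_i(\chi p_i).$$
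This field is divergence free. It equals $W^0$ on $\mathcal C$, because $\chi=1$ near $\mathcal C$ and $x_d=0$ on $\mathcal C$. The cutoffs of different components have disjoint supports.

On the support of $\chi$, we have $|x|\le d\delta\le1$. Hence $|p_i|\le C\delta\log n$ there, and the derivatives of $p_i$ of orders $1,\dots,m+1$ are at most $C\log n$. Leibniz's rule gives
$$\Big\|D^j\sum_{\mathcal C}W^{\mathcal C}\Big\|_\infty\le C\delta^{-j}\log n,\qquad 0\le j\le m.$$
Interpolating between orders $m-1$ and $m$, and using (A.1), we get
$$\Big\|\sum_{\mathcal C}W^{\mathcal C}\Big\|_{C^s}\le C\delta^{-s}\log n\le CL.$$

Thus $W=W^0-\sum_{\mathcal C}W^{\mathcal C}$ has the three required properties. Its support is within a bounded distance of $V$, and so lies in $\ell^{-1}(0,q)^d$. ∎

The function $\theta$ can be chosen to depend only on the set of blocked edges. The coordinates in Step 3 can be chosen by Gram–Schmidt orthogonalization. Hence $W$ can be taken measurable in $\Lambda$.

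### A.3 Moving One Class at a Time

We use the flow method of Moser (1965). On $\ell^{-1}(0,q)^d$ and for $0\le t\le1$, put
$$f_t=\tfrac12+a+taG\in[1/4,3/4].$$
This interpolates between the rescaled $\eta_0$ and $\eta_1$, which agree outside that cube. For good $\Lambda$, define
$$v^1_t=-\frac{aW}{f_t},\qquad v^0_t=\frac{aW}{1-f_t},$$
extended by zero. If $\Lambda$ is not good, set both fields to zero. Let $\Phi^y_\Lambda$ be the time-one flow of $v_t^y$. It fixes every point of $\Lambda$.

For good $\Lambda$, we have $\partial_tf_t+\operatorname{div}(f_tv_t^1)=0$. By Liouville's formula, $\Phi^1_\Lambda$ transports the class-1 distribution of $P_0$ to that of $P_1$. In the same way, $\Phi^0_\Lambda$ transports the class-0 distribution of $P_0$ to that of $P_1$.

Let $\Lambda_0$ be the set of class-0 observations, and apply $\Phi^1_{\Lambda_0}$ to the whole sample. Let $\Lambda_1$ be the resulting set of class-1 observations, and then apply $\Phi^0_{\Lambda_1}$. Call the composition $\tilde\Phi$.

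To find the law of the result, condition on the labels. Let $Q_y$ and $Q_y'$ be the joint laws of the class-$y$ observations under $P_0$ and $P_1$. Under either distribution, the two classes are conditionally independent.

The first step sends $Q_0\otimes Q_1$ to a law within total variation distance $Q_0(\text{not good})$ of $Q_0\otimes Q_1'$. The second step sends $Q_0\otimes Q_1'$ to a law within $Q_1'(\text{not good})$ of $Q_0'\otimes Q_1'$, and it cannot increase the earlier error. Since $\int g=0$, the labels have the same law under $P_0$ and $P_1$. Under both, the $Z_i$ are uniform. By Lemma 1, the two errors tend to zero after averaging over the labels.

Finally, both velocity fields have $C^s$ norm at most $CaL$, and $aL\le\lambda^{-1/d}$. We use the standard Grönwall estimate for flows: for $s>1$, if the velocity has $C^s$ norm at most $\sigma\le C$ on a bounded time interval, then the flow is within $C'\sigma$ of the identity in $C^s$ (Csató et al., 2012, Ch. 12). Applied to the concatenated flow, it gives $\|\tilde\Phi-\mathrm{id}\|_{C^s}\le CaL$.

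In the original scale, $\Phi(z)=\ell\tilde\Phi(z/\ell)$ satisfies
$$\|\Phi-\mathrm{id}\|_{C^s}\le CaL\ell^{1-s}\le Car\,n^{s/d}.$$
It is the identity outside $(0,q)^d$, so $\Phi(\mathcal U)=\mathcal U$. ∎

## Appendix B: Proof of the Lower Bound in Theorem 1

**Membership in $\mathcal P$.** In Example 1, (P1) is immediate, and (P2) follows from $ar^{-\beta}=4^\beta$. We check (P3).

For $a\le t\le1$, the set $\{|\eta_\omega-1/2|\le t\}$ lies in $[0,q+(4dt)^{1/\beta}]^d$. Its volume is at most $C(a^\gamma+t^{d/\beta})\le Ct^\gamma$, because $\gamma\beta\le d$.

For $t<a$, the set lies in the small cubes with $\omega_j=1$. Since $-1$ is a regular value of $\psi$, its volume is at most $Cq^dt/a\le Ct^\gamma$, because $\gamma\le1$.

**The classical term.** Use the identity procedure and take $a=cn^{-\beta/(2\beta+d)}$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the sample laws is at most $Cna^2r^d\le1/2$, for small $c$.

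On the part of $D$ in the $j$th cube, $\eta_\omega-1/2$ equals $a$ if $\omega_j=0$ and is at most $-a$ if $\omega_j=1$. Assouad's lemma, used as in Audibert and Tsybakov (2007), gives
$$\inf_H\sup_{P\in\mathcal P}\mathcal E_P(H,\mathrm{id})\ge ca|D|\ge cn^{-\beta(1+\gamma)/(2\beta+d)}. \tag{B.1}$$

**The second term.** Put $\rho=\epsilon n^{-s/d}$ and $a=c_1\rho^{\beta/(\beta+1)}$, with $c_1<1$ small. Then $ar\le c_1\rho$. By (B.1), we may assume that
$$a\ge K_0n^{-\beta/(2\beta+d)} \tag{B.2}$$
for a large constant $K_0\ge4^\beta$. We first find an admissible map that turns a $P_0$ sample into a $P_1$ sample, up to total variation $o(1)$.

Suppose $s>1$. Then (B.2) forces $s<s_*$, and $s_*>1$ forces $d\ge3$. It also gives $r\ge n^{-1/(2\beta+d)}=n^{\nu-1/d}$, where
$$\nu=\frac{2\beta}{d(2\beta+d)}\ge\frac{\beta+1}{d(2\beta+d)}=\frac{s_*}{d^2}>\frac s{d^2}.$$
Moreover $ar\le\rho\le n^{-1/d}$. Proposition 1 supplies the map, with $\|\Phi-\mathrm{id}\|_{C^s}\le Cc_1\epsilon\le\epsilon$.

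Suppose $s=0$. We have $g=\operatorname{div}w$ for $w=ar\sum_j\varphi\{(\cdot-z^{(j)})/r\}e_1$. Move the class-1 observations by the time-one flow of $-w/(\eta_0+tg)$, and the class-0 observations by that of $w/(1-\eta_0-tg)$. As in Section A.3, the result has law $P_1^{\otimes n}$, now exactly. Each point moves by at most $Car\le\epsilon$. Let $\Phi$ make these moves and be the identity off the sample.

We now define a single procedure that does not know which distribution generated the data. The squared Hellinger distance between $P_0$ and $P_1$ is at least $ca^{2+\gamma}$. By (B.2) and $\gamma\beta\le d$, we have $na^{2+\gamma}\ge K_0^2$. For large $K_0$, the likelihood ratio test on the original sample therefore has both error probabilities at most $1/10$. The procedure uses the map above if the test selects $P_0$, and the identity otherwise.

Fix any classifier $H$. Let $\pi(\mathcal S)$ be the fraction of $D$ on which $H(\mathcal S,\cdot)=0$, and let $\bar\pi$ be its mean when $\mathcal S\sim P_1^{\otimes n}$. Our maps satisfy
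$$|\Phi^{-1}(E)\cap\mathcal U|\ge(2/3)^d|E|\qquad\text{for Borel }E\subset\mathcal U.$$
Indeed, each is either a $3/2$-Lipschitz bijection of $\mathcal U$ or the identity almost everywhere. Consequently,
$$\mathcal E_{P_0}(H,\Phi)\ge2a(2/3)^d|D|\{\bar\pi-1/10-o(1)\},$$
$$\mathcal E_{P_1}(H,\Phi)\ge2a|D|\{1-\bar\pi-1/10\}.$$
The larger of these is at least $ca^{1+\gamma}$. Together with (B.1), this proves the lower bound. ∎

## Appendix C: Proof of the Upper Bound in Theorem 1

We use a standard consequence of (P3). Suppose that
$$P\{|\hat\eta(z)-\eta(z)|\ge t\}\le Ce^{-c(t/\alpha)^2}+p\qquad(z\in\mathcal U,\ 0<t\le1/2). \tag{C.1}$$
Then the plug-in classifier has expected excess risk at most $C\alpha^{1+\gamma}+p$. To see this, split $\mathcal U$ into the set $\{|\eta-1/2|\le\alpha\}$ and the sets $\{2^{j-1}\alpha<|\eta-1/2|\le2^j\alpha\}$, $j\ge1$, and sum.

Put $\rho=\epsilon n^{-s/d}$ and $k=nr^d$, where $r$ is now the bandwidth in (3.1). Then
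$$k^{-1/2}\le r^\beta,\qquad \rho/r\le r^\beta. \tag{C.2}$$
We may assume that $r$ is below a small constant, since the claim is otherwise trivial. We verify (C.1) with $\alpha=r^\beta$ and $p=0$.

**Local form of the map.** Fix $z\in\mathcal U$. Write $v_i=(Z_i-z)/r$ and $\hat v(v)=\{\Phi(z+rv)-\Phi(z)\}/r$.

If $s>1$, let $T$ be the Taylor polynomial of $\hat v$ at zero of degree $\lceil s\rceil-1$, and let $J=D\Phi(z)$. If $s=0$, let $T(v)=v$ and $J=I$. In both cases, $T$ has bounded coefficients and $\|J-I\|\le1/2$. On $B_2=\{|v|\le2\}$,
$$\hat v=T+R,\qquad \|R\|_{C^s(B_2)}\le C\epsilon r^{s-1}. \tag{C.3}$$

Moreover, $\sup_{B_2}|\hat v(v)-Jv|$ is at most $Cr^{\min(s-1,1)}$ if $s>1$, and at most $2r^\beta$ if $s=0$. We may therefore take it as small as we wish. Only observations with $v_i\in B_2$ receive positive weight. This follows from $|\hat v|\ge|v|/2$ if $s>1$, and from $|\hat v-v|\le2r^\beta$ if $s=0$. Let $N$ be the number of these observations.

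**Design matrix.** By (P1) and Bernstein's inequality, with probability at least $1-Ce^{-ck}$,
$$N\le Ck,\qquad \sum_{|v_i|\le1/4}\Pi(v_i)\Pi(v_i)^\top\succeq ckI. \tag{C.4}$$
This also holds at boundary points, since $\mathcal U$ contains an orthant of every small ball centered in it. Condition on $Z_1,\dots,Z_n$ satisfying (C.4).

If $|v_i|\le1/4$, then $K(\hat v_i)=1$. Let $p_0$ be a polynomial of the fitted degree whose coefficient vector has norm one. The coefficient vector of $p_0(J\,\cdot)$ has norm at least $c$, and $p_0(\hat v_i)^2-p_0(Jv_i)^2$ is uniformly small. Hence $\Gamma\succeq ckI$ for every admissible $\Phi$.

**Bias.** There is a polynomial $p_1$ of the fitted degree with $p_1(0)=\eta(z)$ and
$$|\eta(Z_i)-p_1(\hat v_i)|\le Cr^\beta\qquad(v_i\in B_2).$$
For $s>1$, compose the Taylor polynomial of $\eta$ at $z$ with $\Phi^{-1}$, and expand at $\Phi(z)$. The composition is locally bounded in $C^\beta$ because $s\ge\beta$. For $s=0$, use the Taylor polynomial of $\eta$ itself and note that $\epsilon\le r^{\beta+1}$.

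Put $\zeta_i=Y_i-\eta(Z_i)$. Since (3.1) reproduces $p_1$,
$$|\hat\eta(z)-\eta(z)|\le Cr^\beta+C\Delta/k,\qquad \Delta=\sum_h\sup_\Phi\Big|\sum_{v_i\in B_2}h(\hat v_i)\zeta_i\Big|. \tag{C.5}$$
Here $h$ runs over the entries of $K\Pi$, and the supremum is over all admissible maps.

**Stochastic term.** For $t>0$, the unit ball of $C^t(B_2)$ has sup-norm entropy at most $Cx^{-d/t}$ at scale $x$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Dudley's chaining bound, truncated at a small scale, gives
$$\mathbb E\sup_{\|u\|_{C^t}\le1}\Big|\sum_{v_i\in B_2}u(v_i)\zeta_i\Big|\le C\begin{cases}N^{1-t/d},&t<d/2,\\ \sqrt N\log(N+2),&t=d/2,\\ \sqrt N,&t>d/2.\end{cases}$$

Split $h\circ\hat v$ into $h\circ T$ and a remainder. The first part is bounded in $C^d(B_2)$, so it contributes at most $C\sqrt k$ to $\mathbb E\Delta$. The remainder equals
$$R\cdot\int_0^1\nabla h(T+tR)\,dt,$$
which has $C^s$ norm at most $C\epsilon r^{s-1}$ by (C.3).

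If $s=0$, the remainder contributes at most $Ck\rho/r$. If $s>1$, it contributes at most
$$C\epsilon r^{s-1}\big(k^{1-s/d}+\sqrt k\log n\big)\le Ck\rho/r+C\sqrt k,$$
because $r$ then decays polynomially in $n$. By (C.2), $\mathbb E\Delta\le Ckr^\beta$ in both cases.

Changing one of the $N$ labels changes $\Delta$ by at most $C$. McDiarmid's inequality gives $P(\Delta\ge\mathbb E\Delta+kt)\le e^{-ckt^2}$. Combining this with (C.2), (C.4) and (C.5) proves (C.1), and hence the upper bound. ∎

For Remark 1, condition on $\Phi$ as well. The supremum in (C.5) is then unnecessary, so $\mathbb E\Delta\le C\sqrt k$. The condition $\rho/r\le r^\beta$ is not used elsewhere when $s>1$.

## Appendix D: Proofs for FSML

### D.1 Proof of Proposition 2

We use a perturbation analysis of classical scaling, in the tradition of Sibson (1979) and Arias-Castro et al. (2020).

We work on the event that the first and second sample moments of $(Z,Y)$, and the empirical distribution function of the first coordinate of $Z$, are within $n^{-1/4}$ of their population values. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, it has probability at least $1-C/n$. By (P1), $\mathrm{Var}(Z)\succeq cI$.

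Define
$$\vartheta(t)=1-\frac{t^2}{(t+\sqrt\xi)^2},\qquad \Theta_{ij}=\mathbf 1\{Y_i\ne Y_j\}\,\vartheta(|Z_i-Z_j|).$$
Expanding the square gives
$$\mathbb D_\xi(i,j)^2=|Z_i-Z_j|^2+2\xi(Y_i-Y_j)^2-\xi\Theta_{ij}.$$
Let $\mathbf H$ be the centering matrix, $\mathbf Z$ the centered $n\times d$ coordinate matrix, and $\mathbf y$ the centered label vector. Classical MDS takes the top $d$ eigenpairs of
$$\mathbf B=\mathbf Z\mathbf Z^\top+2\xi\mathbf y\mathbf y^\top+\tfrac\xi2\mathbf H\Theta\mathbf H.$$
Since $0\le\vartheta\le1$, we have $\|\mathbf B-\mathbf Z\mathbf Z^\top\|_{\rm op}\le n\xi$. By Weyl's inequality, the outcome matrix $\hat{\mathbf Z}$ has rank $d$ and satisfies $\|\hat{\mathbf Z}\hat{\mathbf Z}^\top-\mathbf Z\mathbf Z^\top\|_{\rm op}\le2n\xi$. This difference has rank at most $2d$.

Lemma 5.4 of Tu et al. (2016) states that
$$\min_{O^\top O=I}\|\hat{\mathbf Z}O-\mathbf Z\|_F^2\le\frac{\|\hat{\mathbf Z}\hat{\mathbf Z}^\top-\mathbf Z\mathbf Z^\top\|_F^2}{2(\sqrt2-1)\,\sigma_d(\mathbf Z)^2},$$
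where $\sigma_d$ is the $d$th singular value. After an orthogonal transformation, we thus have $\|\hat{\mathbf Z}-\mathbf Z\|_F\le C\sqrt n\,\xi$.

Put $\hat\Sigma=\hat{\mathbf Z}^\top\hat{\mathbf Z}/n$. The identities $\mathbf B\hat{\mathbf Z}=n\hat{\mathbf Z}\hat\Sigma$ and $\mathbf H\hat{\mathbf Z}=\hat{\mathbf Z}$ give
$$\hat Z_i=\frac{\hat\Sigma^{-1}}n\Big\{\hat{\mathbf Z}^\top\mathbf Z(Z_i-\bar Z)+2\xi Y_i\hat{\mathbf Z}^\top\mathbf y+\frac\xi2\sum_j\Theta_{ij}\hat Z_j\Big\}+t_0,$$
where $t_0=O(\xi)$ does not depend on $i$. Moreover,
$$\hat\Sigma^{-1}\hat{\mathbf Z}^\top\mathbf Z/n=I+O(\xi),\qquad \hat b:=\hat\Sigma^{-1}\hat{\mathbf Z}^\top\mathbf y/n=b+o(1).$$
Translating the outcomes by $\bar Z$ yields the stated form, with
$$R_y(v)=2\xi y(\hat b-b)+\frac{\xi}{2n}\hat\Sigma^{-1}\sum_j\mathbf 1\{Y_j\ne y\}\,\vartheta(|v-Z_j|)\,\hat Z_j.$$
In this sum, the $\hat Z_j$ are the centered outcomes.

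We have $\vartheta(t)\le2\xi^{1/4}$ for $t\ge\xi^{1/4}$. The fraction of observations in any ball of radius $\xi^{1/4}$ is at most $C(\xi^{1/4}+n^{-1/4})$. The Cauchy–Schwarz inequality now gives $\|R_y\|_\infty=o(\xi)$. Finally, $|\vartheta'|\le2/\sqrt\xi$ gives the Lipschitz bound. ∎

### D.2 Proof of Theorem 2

Put $r=(k/n)^{1/d}$, so that $r\to0$ and $k^{-1/2}\le2n^{-1/(d+2)}\le Cr$. Fix $z=\mu(x)$. By Proposition 2 and Assumption 1, with probability at least $1-C/n$,
$$\max_y\sup_{v\in\mathcal U}|\Psi_y(v)-v|\le\epsilon,\qquad |\hat\mu(x)-z|\le\epsilon,$$
where $\epsilon=C'(\xi+n^{-2/(d+2)})$ and $C'\ge1$.

**Upper bound.** We may assume $\xi\le r$, since the claim is otherwise trivial. Let $t^*$ be the distance from $z$ to its $k$th nearest $Z_i$. With probability at least $1-e^{-ck}$, we have $t^*\le Cr$.

The embedding changes each distance to the test point by at most $2\epsilon$. So the true and embedded neighbor sets differ only at observations with $\big||Z_i-z|-t^*\big|\le4\epsilon$.

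Cover $B(z,Cr)$ by $O(\sqrt k)$ concentric shells of width $\epsilon+r/\sqrt k$. By Chernoff's bound, with probability at least $1-C/n$, each contains at most $C(k\epsilon/r+\sqrt k)$ observations. The two label averages then differ by at most $C(r+\xi/r)$.

Given the $Z_i$, the average over the true neighbors has mean within $Cr$ of $\eta(z)$ and obeys Hoeffding's inequality. Thus (C.1) holds with $\alpha=r+\xi/r$ and $p=C/n$. Since $1/n\le Cr^{1+\gamma}$, the upper bound follows.

**Lower bound: two distributions.** Set
$$h=r+\epsilon,\qquad \tau=\xi/h\asymp\min(1,\xi/r),\qquad \alpha=\max(r,\tau).$$
Then $h\to0$, and $h\le2\alpha$ for large $n$. We must prove a lower bound $c\alpha^{1+\gamma}$. The bound (B.1) applies to FSML, so we may assume $\alpha\ge K_0n^{-1/(d+2)}$ for a large $K_0$.

We will choose $c_1$ small, then $c_2\le1/20$ small, then $C_1$ large, all depending only on $d$. The constant $K_0$ is chosen last. Put $a=c_2\alpha$ and $q=\min(C_1\alpha^\gamma,1/2)$, so that $q\ge C_1h/2$ for large $n$. Let
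$$\eta(z)=\tfrac12+a\,u\{\min(z_1,q)\}+\tfrac14(z_1-q)_+,$$
with the following choices of $u$ and of the density $f$.

- (a) If $\tau\le r$, take $f=1$ and $u(t)=1+3\cos\{2\pi(t-q)/a\}$.
- (b) If $\tau>r$, take $u=1$ and $f(z)=1+\frac12\cos(2\pi Nz_1)$, where $N=\lfloor c_1/h\rfloor$.

Conditions (P1) and (P2) hold. The probability in (P3) is at most $\frac32(q+4t)$ for $t\ge a$, and at most $Cqt/a$ for $t<a$. Since $q\le(C_1/c_2)a^\gamma$, condition (P3) holds with a constant depending only on $d$.

**The vote.** Let $C_2=C_2(d)$ be large, fixed before the constants above. Consider $z$ with $B(z,C_2h)\subset\mathcal U\cap\{z_1\le q\}$.

Each $\Psi_y-\mathrm{id}$ has Lipschitz constant $o(1)$, so $x_y=\Psi_y^{-1}\{\hat\mu(x)\}$ is well defined and $|x_y-z|\le3\epsilon$. Proposition 2 gives
$$x_1-x_0=-2\xi b+o(\xi). \tag{D.1}$$
For $|v-x_y|\le Cr$, it also gives
$$|\Psi_y(v)-\hat\mu(x)-(v-x_y)|\le O(\xi r)+\min\{o(\xi),O(r\sqrt\xi)\}=o(\tau r). \tag{D.2}$$

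Fix a small $\upsilon>0$. If $K_0$ is large, then with probability at least $3/4$, the number of observations of each class in every ball of radius at most $Cr$ inside $B(z,C_2h)$ is within $\upsilon k\alpha$ of its mean. There are two cases.

- If $\xi\le r$, the region contains $O(k)$ observations on average. The maximal inequality for VC classes bounds the expected largest deviation by $C\sqrt k\le Ck\alpha/K_0$ (van der Vaart and Wellner, 1996, Theorem 2.14.1).
- If $\xi>r$, then $\alpha\ge c$. The relative VC inequality bounds the largest deviation by $C\sqrt{k\log n}=o(k)$, with probability tending to one (Boucheron et al., 2005, Theorem 5.1).

All the events used so far hold together with probability at least $1/2$. On them, the embedded $k$-NN radius $\hat t$ lies in $[cr,Cr]$, with constants depending only on $d$. By (D.2), the selected class-$y$ observations include all those in $B(x_y,\hat t-o(\tau r))$ and none outside $B(x_y,\hat t+o(\tau r))$.

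The number of selected ones minus the number of selected zeros is therefore within $3\upsilon k\alpha$ of
$$n\int_{B(0,\hat t)}\Big[(f\eta)(x_1+v)-\{f(1-\eta)\}(x_0+v)\Big]\,dv. \tag{D.3}$$

In case (a), the cosine in $u$ has average $O(a/\hat t)=O(c_2)$ over any ball of radius $\hat t$. The integrand in (D.3) thus has average $a\{2+O(c_2)\}\ge a$. For small $\upsilon$, the classifier outputs $1$. This is an error wherever $u(z_1)\le-1$, and there $\eta(z)\le1/2-a$.

In case (b), the coordinates of $Z$ are independent, $f\ge1/2$, and $\eta$ is nondecreasing in $z_1$ with slope $1/4$ on $[1/2,1]$. Hence $b=b_1e_1$, where $b_1$ is bounded below by a positive absolute constant. Suppose $\sin(2\pi Nz_1)\le-3/4$. For small $c_1$, we then have $\partial_1f\ge N$ throughout $B(z,C_2h)$. By (D.1), the integrand in (D.3) is at most
$$\tfrac12\{f(x_1+v)-f(x_0+v)\}+3a\le-\tfrac12b_1N\xi+3a\le-a,$$
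because $N\xi\ge c_1\tau/2$ and $a=c_2\tau$. For small $\upsilon$, the classifier outputs $0$, although $\eta(z)=1/2+a$.

In either case, the condition on $z_1$ holds on a fixed fraction of each period, and the period is $O(h)$. For large $C_1$, the eligible points $z$ therefore have probability at least $cq$. Each is misclassified with probability at least $1/2$, so the expected excess risk is at least $caq\ge c\alpha^{1+\gamma}$. ∎
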